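\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\poly}{poly}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bgg}{\mathbf{g}}
\newcommand{\bJ}{\mathbf{J}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Superpolynomial Lower Bounds for Adaptive Junta Testing with Erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that $k^{\Omega(\log(\alpha/\eps))}$ adaptive queries are needed to $\eps$-test $k$-juntas when an $\alpha$ fraction of the function's values is erased, even if the erased set is announced in advance. To our knowledge this is the first superpolynomial separation between adaptive erasure-resilient testing and standard testing for a natural property of Boolean functions. It implies the tolerant testing lower bound of Chen and Patel [FOCS 2023], and shows that the hardness they discovered does not require a single incorrect value. The same holds for their lower bound in the relaxed model.

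Both bounds come from testing juntas on a subspace of $\F_2^n$, for which we give matching algorithms. In particular, in codimension $m$ the query complexity is $k^{m/2+O(1)}$ for every fixed $m$ and $\eps\le 1/5$. For arbitrary erasures we show that the complexity of one-sided testers, and also of non-adaptive testers, is $2^{\Theta(\sqrt{k\log(\alpha/\eps)})}$ up to a factor of $1/\eps$.
\end{abstract}

\section{Introduction}

\noindent\textbf{Junta Testing.}
A \emph{$k$-junta} is a function $f:\{0,1\}^n\to\{0,1\}$ whose value is determined by at most $k$ coordinates. A junta tester queries $f$ and decides, with probability at least $2/3$, whether $f$ is a $k$-junta or differs from every $k$-junta on at least an $\eps$ fraction of the inputs. Fischer et al.~\cite{FKRSS} showed that the number of queries need not depend on $n$. Blais~\cite{Blais} gave an adaptive tester with one-sided error that makes $O(k\log k+k/\eps)$ queries, and this is optimal for constant $\eps$~\cite{CG,Saglam}.\medskip

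\noindent\textbf{Tolerant Testing.}
A $(k,k',\eps_1,\eps_2)$-\emph{tolerant} tester~\cite{PRR} has to accept functions within distance $\eps_1$ of a $k$-junta and reject functions at distance at least $\eps_2$ from all $k'$-juntas. The problem is called \emph{relaxed} when $k'>k$. Write $\Delta=\eps_2-\eps_1$. Chen and Patel~\cite{CP} proved that adaptive tolerant testers need $k^{\Omega(\log(1/\Delta))}$ queries when $k'=k$, and $(1/\gamma)^{\Omega(\log(1/\Delta))}$ queries when $k'=(1+\gamma)k$. Tal and Yuan~\cite{TY} extended the first bound to distances close to $1/2$. For constant $\Delta$ and $k'=k$, there is an adaptive tester with $2^{\tilde O(k^{1/3})}$ queries~\cite{CPS}, and the non-adaptive complexity is $2^{\tilde\Theta(\sqrt k)}$~\cite{CDLNS,NP}.

Both adaptive lower bounds rest on noise. The functions to be accepted violate the junta property almost as often as the functions to be rejected, and the tester fails because it cannot measure the small difference. Chen and Patel point to this as the intuitive source of the difficulty: a standard tester can act on one violation, while a tolerant tester must estimate a distance. We ask whether noise is really the cause.
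\begin{quote}
\emph{Does junta testing remain superpolynomially hard if no value of the junta is ever wrong, and some values are merely unavailable?}
\end{quote}

\noindent\textbf{Testing with Erasures.}
This question belongs to the erasure-resilient model of Dixit, Raskhodnikova, Thakurta and Varma~\cite{DRTV}, which we use in the formulation of~\cite{PRW}. The input is a partial function $f:\{0,1\}^n\to\{0,1,\bot\}$ that equals $\bot$ on at most an $\alpha$ fraction of the cube. It \emph{agrees} with a Boolean function $g$ if $f(x)\in\{g(x),\bot\}$ for all $x$. Writing $\calJ_k$ for the class of $k$-juntas, we put
\[
\dist(f,\calJ_k)=\min_{g\in\calJ_k}\ \Pr_x\big[f(x)\notin\{g(x),\bot\}\big].
\]
A $(k,k',\alpha,\eps)$-\emph{resilient} tester accepts if $f$ agrees with a $k$-junta and rejects if $\dist(f,\calJ_{k'})\ge\eps$, each with probability at least $2/3$. It is \emph{one-sided} if it always accepts in the first case. In this model, as in the standard one, every violation is conclusive. If $f(x)=0$ and $f(y)=1$, then the junta must use a coordinate on which $x$ and $y$ differ.\medskip

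\noindent\textbf{Previous Results on Testing with Erasures.}
Strong separations between resilient and standard testing are known for properties built from PCPs of proximity~\cite{DRTV,BFLR}. For juntas, the closest work is that of Pallavoor, Raskhodnikova and Waingarten~\cite{PRW}. For every $\kappa<1/2$ and suitable inverse-polynomial $\alpha$ and $\eps$, they proved that \emph{non-adaptive} resilient testers need $2^{k^\kappa}$ queries. The later non-adaptive bounds in~\cite{CDLNS,NP} build on their construction. For adaptive resilient testers we know of no lower bound beyond those inherited from standard testing.\medskip

\noindent\textbf{Our Contribution.}
We answer the question in the affirmative.

\begin{theorem}\label{thm:main}
Let $\alpha\le1$ and $2^{-k/100}\le\eps\le\alpha/20$, and put $\ell=\lfloor\log(\alpha/(5\eps))\rfloor$. Every $(k,k,\alpha,\eps)$-resilient tester makes at least
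\[
\frac12\left(\frac{0.99\,k}{\ell}\right)^{\ell/2}
\]
queries. This holds for adaptive testers with two-sided error, and for one fixed erased set that is known to the tester.
\end{theorem}

For $\eps\ge2^{-k^{0.99}}$ the bound is $k^{\Omega(\log(\alpha/\eps))}$. Hence no resilient tester makes $F(\alpha,\eps)\cdot\poly(k)$ queries, whatever the function $F$. At $\eps=1/k$, erasing one percent of the values raises the complexity from $O(k^2)$ to at least $k^{(1/2-o(1))\log k}$. The relaxed problem behaves in the same way.

\begin{theorem}\label{thm:relaxed}
In the setting of Theorem~\ref{thm:main}, let $t\ge0$ be an integer with $k\ge21(t+\ell)$. Every $(k,k+t,\alpha,\eps)$-resilient tester makes at least
\[
\frac12\left(\frac{k}{7(t+\ell)}\right)^{\ell/40}
\]
queries, again for a fixed and known erased set.
\end{theorem}

Erasures can be simulated by noise, so these bounds carry over to tolerant testing.

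\begin{corollary}\label{cor:tolerant}
Let $0<\eps_1<\eps_2<1/2$, and put $\alpha=2\eps_1$ and $\eps=2(\eps_2-\eps_1)/(1-2\eps_1)$. Under the hypotheses of Theorems~\ref{thm:main} and~\ref{thm:relaxed}, their bounds hold for $(k,k,\eps_1,\eps_2)$-tolerant and $(k,k+t,\eps_1,\eps_2)$-tolerant testers, respectively.
\end{corollary}

For gaps below an absolute constant, this recovers both main theorems of~\cite{CP}. It also removes the assumption $(1-\eps_1/\eps_2)^{-1}\ge\mathrm{polylog}(1/\eps_2)$ that is needed there when $\eps_2$ is small.

Our hard instances are functions defined only on a subspace $V\subseteq\F_2^n$. This leads to a natural problem of its own, in which the features satisfy $m$ known parity constraints and only feasible inputs can be queried. In \emph{junta testing on a subspace}, the tester knows $V$, queries $f:V\to\{0,1\}$, and measures distance under the uniform distribution on $V$. Let $Q(k,k',m,\eps)$ be the number of queries needed to tell restrictions of $k$-juntas from functions that are $\eps$-far from all restrictions of $k'$-juntas, in the worst case over $n$ and over $V$ of codimension $m$. For this problem, bounds of the shape found by Chen and Patel are the true answer.

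\begin{theorem}\label{thm:subspace}
Let $k\ge10$, $m\ge1$ and $0<\eps\le1/5$.
\begin{enumerate}
\item[(i)] We have
\[
\frac12\left(\frac{k}{m+1}\right)^{(m+1)/2}\ \le\ Q(k,k,m,\eps)\ \le\ (55km)^{m/2}\cdot\poly(k,m,1/\eps).
\]
\item[(ii)] If $t\ge0$ and $\lambda:=k/(t+m)\ge20$, then
\[
\tfrac12(\lambda/6)^{m/20}\ \le\ Q(k,k+t,m,\eps)\ \le\ (3\lambda)^m\cdot\poly(k,1/\eps).
\]
\end{enumerate}
\end{theorem}

Thus for fixed $m$ and $\eps$ the complexity is $k^{m/2+O(1)}$, with an absolute constant in the $O(1)$. With $t=\gamma k\ge m$ extra variables and $\gamma$ small, it is $(1/\gamma)^{\Theta(m)}$ up to a factor of $\poly(k,1/\eps)$.

Finally, since violations are conclusive, it makes sense to ask for a resilient tester that rejects only when it holds a proof. We determine the cost of this for arbitrary, unknown erasures.

\begin{theorem}\label{thm:onesided}
There is a constant $c_0\ge20$ such that the following holds whenever $\alpha\le1$ and $2^{-k/100}\le\eps\le\alpha/c_0$. There is a one-sided, non-adaptive $(k,k,\alpha,\eps)$-resilient tester that makes $2^{O(\sqrt{k\log(\alpha/\eps)})}/\eps$ queries. Every $(k,k,\alpha,\eps)$-resilient tester that is one-sided or non-adaptive makes $2^{\Omega(\sqrt{k\log(\alpha/\eps)})}$ queries.
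\end{theorem}

The non-adaptive tester that follows from~\cite{NP} has two-sided error and extra logarithmic factors in its exponent. The algorithm of~\cite{CPS} yields an adaptive two-sided resilient tester with $2^{\tilde O(k^{1/3})}$ queries for constant $\eps$ (see Section~\ref{sec:barriers}). So with erasures, one-sided error has a superpolynomial cost, whereas in the standard model it is free for constant $\eps$.

The proof of Theorem~\ref{thm:main} follows the plan of~\cite{CG,CP}. We hide a small set $J$ of irrelevant variables and argue that the tester learns nothing until two of its queries differ on many coordinates, all in $J$. Tal and Yuan~\cite{TY} achieve this by planting a junta on an error-correcting code inside each $J$-subcube and filling the rest with noise. One cannot simply erase their noise, because the set of surviving points would reveal $J$. Our main observation is that a \emph{single} subspace can meet the $J$-subcubes in cosets of a code for very many sets $J$ at once. Everything outside this subspace can then be erased publicly.\medskip

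\noindent\textbf{Notation.}
We identify $\{0,1\}^n$ with $\F_2^n$. We write $|x|$ for the Hamming weight of $x$, $x|_S$ for its restriction to $S\subseteq[n]$, and $\overline S$ for $[n]\setminus S$. The class of functions of $x|_S$ is $\calJ_S$. For a subspace $V$, we let $V_J$ be the set of vectors in $V$ supported inside $J$, and $\dist_V$ is distance under the uniform distribution on $V$. If $V$ has codimension $m$ and $f:V\to\{0,1\}$ is extended by $\bot$, then $\dist=2^{-m}\dist_V$. The symbol $\log$ denotes the base-$2$ logarithm.

\section{Lower Bounds for Junta Testing with Erasures}\label{sec:lower}

Theorems~\ref{thm:main} and~\ref{thm:relaxed} both follow from a more general statement, which turns any linear code into a hard subspace.

\begin{theorem}\label{thm:code}
Let $\calC\subseteq\F_2^\ell$ be a linear code of codimension $m<\ell$ and minimum distance $d$, and let $k\ge10$. There is a subspace $V\subseteq\F_2^{k+\ell}$ of codimension $m$ with the following property. Distinguishing restrictions of $k$-juntas to $V$ from functions $f$ with $\dist_V(f,\calJ_{k+\ell-m-1})\ge1/5$ takes at least $\frac12(k/\ell)^{d/2}$ queries.
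\end{theorem}

Put $n=k+\ell$ and split $[n]$ into groups $G_1,\dots,G_\ell$, each of size at least $\lfloor n/\ell\rfloor>k/\ell$. Let $\pi(x)\in\F_2^\ell$ list the parities of $x$ on the groups, and define
\[
V=\{x\in\F_2^n:\pi(x)\in\calC\}.
\]
The map $\pi$ is onto, so $V$ has codimension $m$. We use two distributions over functions on $V$.

\begin{enumerate}
\item[] $\calD_{NO}$: The values $\bff(x)$, $x\in V$, are independent uniform bits.
\item[] $\calD_{YES}$:
\begin{enumerate}
\item Form $\bJ$ by picking one coordinate from each group, uniformly and independently.
\item Pick a uniformly random function $\bgg:\{0,1\}^{\overline{\bJ}}\to\{0,1\}$.
\item Set $\bff(x)=\bgg(x|_{\overline{\bJ}})$ for every $x\in V$.
\end{enumerate}
\end{enumerate}

Every function drawn from $\calD_{YES}$ is exactly the restriction of a $k$-junta. The next lemma is the reason this is hard to notice.

\begin{lemma}\label{lem:collision}
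For any distinct $x,y\in V$, we have $\Pr_{\bJ}\big[x|_{\overline{\bJ}}=y|_{\overline{\bJ}}\big]\le(\ell/k)^d$.
\end{lemma}

\begin{proof}
The event says that the nonzero vector $v=x+y\in V$ is supported in $\bJ$. This is impossible unless $v$ has at most one $1$ in each group. In that case $\pi(v)$ is a codeword of weight $|v|>0$, so $|v|\ge d$. The event then prescribes the choice made in at least $d$ groups, and each such choice has probability at most $\ell/k$.
\end{proof}

We now compare the two distributions leaf by leaf, as in~\cite{CP}.

\begin{lemma}\label{lem:indist}
If a randomized adaptive algorithm makes $q\le\frac12(k/\ell)^{d/2}$ queries, then
\[
\Pr_{\bff\sim\calD_{YES}}[\text{it rejects }\bff]\ \ge\ \tfrac78\Pr_{\bff\sim\calD_{NO}}[\text{it rejects }\bff].
\]
\end{lemma}

\begin{proof}
By averaging, we may assume that the algorithm is a decision tree that never repeats a query. Fix a leaf whose path queries $j\le q$ points of $V$. Under $\calD_{NO}$ it is reached with probability $2^{-j}$. By Lemma~\ref{lem:collision}, these $j$ fixed points have distinct restrictions to $\overline{\bJ}$ with probability at least $1-\binom q2(\ell/k)^d\ge7/8$. For each such $\bJ$ their values are independent uniform bits. So under $\calD_{YES}$ the leaf is reached with probability at least $\frac78\cdot2^{-j}$. Now sum over the rejecting leaves.
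\end{proof}

\begin{lemma}\label{lem:far}
With probability at least $0.99$, a function $\bff\sim\calD_{NO}$ has $\dist_V(\bff,\calJ_{n-m-1})\ge1/5$.
\end{lemma}

\begin{proof}
Each nonzero $v\in V$ splits $V$ into $|V|/2$ pairs $\{x,x+v\}$. By Hoeffding's inequality, $\bff$ is non-constant on at least $2/5$ of these pairs, except with probability $e^{-|V|/100}$. Since $|V|\ge2^{k+1}\ge2048$, this holds for all nonzero $v$ at once with probability at least $0.99$.

An $(n-m-1)$-junta ignores some set $J$ of $m+1$ coordinates. As $V$ has codimension $m$, there is a nonzero $v\in V_J$. The junta is constant on each pair $\{x,x+v\}$, so it errs once on every pair where $\bff$ is non-constant. This is at least a $1/5$ fraction of $V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
By Lemma~\ref{lem:far}, a correct tester rejects $\calD_{NO}$ with probability at least $0.66$. If it made at most $\frac12(k/\ell)^{d/2}$ queries, then by Lemma~\ref{lem:indist} it would reject $\calD_{YES}$ with probability more than $1/2$, which it may not do.
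\end{proof}

The repetition code $\calC=\{0^\ell,1^\ell\}$ has $\ell=d=m+1$. With this code, Theorem~\ref{thm:code} is the lower bound in Theorem~\ref{thm:subspace}(i). Here $V$ consists of the points whose group parities are all equal, and the instance is a version of Simon's problem~\cite{Simon} with a sparse period.

So far most of the cube is erased. To reduce the erased fraction we place the instance inside a subcube, a device also used in~\cite{CP}.

\begin{lemma}\label{lem:gate}
Let $f$ be a partial function. For $y\in\{0,1\}^r$, define $F(y,x)=f(x)$ if $y=0^r$ and $F(y,x)=0$ otherwise. Then at most a $2^{-r}$ fraction of $F$ is erased, and for every $j$,
\[
\dist(F,\calJ_{j+r})=2^{-r}\dist(f,\calJ_j).
\]
\end{lemma}

\begin{proof}
The first claim is clear. Applying the same transformation to the $j$-junta closest to $f$ shows that the left side is at most the right side. Conversely, let $g$ be a $(j+r)$-junta. If $g$ depends on every $y_i$, then $g(0^r,\cdot)$ is a $j$-junta and we are done. Otherwise $g$ ignores some $y_i$. Then for each $x$ with $f(x)=1$, it errs at $(0^r,x)$ or at $(e_i,x)$. Its error is therefore at least $2^{-r}\Pr_x[f(x)=1]$, and $\Pr_x[f(x)=1]\ge\dist(f,\calJ_j)$ because the constant $0$ is a junta.
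\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m=\ell-1\ge1$ and $r=\lceil\log(1/\alpha)\rceil$. Then
\begin{equation}\label{eq:params}
\alpha/2\le2^{-r}\le\alpha,\qquad r\le\log(1/\eps)\le k/100,\qquad
2^{-r}\cdot2^{-m}\cdot\frac15\ \ge\ \frac\alpha2\cdot\frac{10\eps}{\alpha}\cdot\frac15=\eps .
\end{equation}
Take $V$ from Theorem~\ref{thm:code}, using the repetition code and $k-r$ in place of $k$. Given $f:V\to\{0,1\}$, extend it by $\bot$ and form $F$ as in Lemma~\ref{lem:gate}. The erased set of $F$ does not depend on $f$ and has measure at most $\alpha$.

If $f$ is the restriction of a $(k-r)$-junta, then $F$ agrees with a $k$-junta. If $\dist_V(f,\calJ_{k-r})\ge1/5$, then $\dist(F,\calJ_k)\ge\eps$ by~\eqref{eq:params}. A query to $F$ costs at most one query to $f$. Hence the tester makes at least $\frac12((k-r)/\ell)^{\ell/2}$ queries.
\end{proof}

\section{Lower Bounds for Relaxed and Tolerant Testing}\label{sec:relaxed}

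A code of positive rate in Theorem~\ref{thm:code} gives a gap of order $m$ between the two junta sizes. To widen the gap we replace each variable by a parity, following~\cite{CP}.

\begin{lemma}\label{lem:lift}
Let $f$ be a partial function, and obtain $F$ by replacing each variable with the parity of a block of $b$ new variables. If $f$ agrees with a $j$-junta, then $F$ agrees with a $jb$-junta. Moreover, $\dist(F,\calJ_{(j+1)b-1})\ge\dist(f,\calJ_j)$ for every $j$.
\end{lemma}

\begin{proof}
The first claim is immediate. For the second, let $g\in\calJ_S$ with $|S|<(j+1)b$, so that $S$ contains at most $j$ whole blocks. Select one variable in each block, outside $S$ whenever possible, and fix all unselected variables in any way. Then $g$ becomes a $j$-junta, and $F$ becomes $f$ with some inputs negated. Their distance is at least $\dist(f,\calJ_j)$ under every such fixing.
\end{proof}

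If the domain of $f$ is a subspace of codimension $m$, then so is the domain of $F$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:subspace}(ii)]
At most $2^{0.64m}$ vectors in $\F_2^{3m}$ have weight at most $m/10$, by the entropy bound. Each nonzero one lies in the kernel of a random $m\times3m$ matrix with probability $2^{-m}$. So, passing to a subcode if needed, there is a code of length $3m$, codimension $m$ and distance $d>m/10$.

Let $b=\lfloor t/m\rfloor+1$ and $k_0=\lfloor k/b\rfloor$. Since $b\le(t+m)/m$, we have $k_0\ge\lambda m/2\ge10$. Apply Theorem~\ref{thm:code} to this code and $k_0$. Separating $k_0$-juntas from functions that are $1/5$-far from $(k_0+2m-1)$-juntas takes at least
\[
\tfrac12\big(k_0/(3m)\big)^{d/2}\ \ge\ \tfrac12(\lambda/6)^{m/20}
\]
queries. Lemma~\ref{lem:lift} turns the former functions into $k$-juntas, because $k_0b\le k$. It turns the latter into functions that are $1/5$-far from juntas of size
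\[
(k_0+2m)b-1\ \ge\ k+(2m-1)b\ \ge\ k+t,
\]
where we used $(k_0+1)b\ge k+1$ and $mb>t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relaxed}]
Take $m=\ell-1$ and $r$ as in~\eqref{eq:params}. Apply the bound just proved with $k-r$ in place of $k$, so that $\lambda\ge0.99k/(t+\ell)\ge20$. Then apply Lemma~\ref{lem:gate} as in the proof of Theorem~\ref{thm:main}. The result follows from $0.99/6\ge1/7$ and $m\ge\ell/2$.
\end{proof}

We turn to tolerant testing. Filling the erasures with arbitrary bits is too lossy when $\alpha>\eps$, so we fill them with a parity that no junta can predict.

\begin{lemma}\label{lem:fill}
Let $f$ have erased fraction exactly $\beta$, and let $Y$ be a subset of density $\theta$ in a Boolean cube. Define
\[
F(x,y,z)=\begin{cases}f(x)&\text{if }y\in Y\text{ and }f(x)\ne\bot,\\ z_1\oplus\dots\oplus z_{k'+1}&\text{otherwise.}\end{cases}
\]
Then $\dist(F,\calJ_j)=\frac12\big(1-\theta(1-\beta)\big)+\theta\dist(f,\calJ_j)$ for all $j\le k'$.
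\end{lemma}

\begin{proof}
A $j$-junta ignores some $z_i$, so it errs on exactly half of the points in the second case. These points have measure $1-\theta(1-\beta)$. For fixed $y\in Y$ and $z$, it is a $j$-junta in $x$. Its errors in the first case therefore have measure at least $\theta\dist(f,\calJ_j)$, with equality for the junta closest to $f$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tolerant}]
The hard instances have a known erased fraction $\beta\le2\eps_1$. Let $\Delta=\eps_2-\eps_1$ and $\theta_0=(1-2\eps_1)/(1-\beta)\le1$. Choose a dyadic rational $\theta\le1$ with $\theta_0\le\theta\le\theta_0+2\Delta$. The first term in Lemma~\ref{lem:fill} then lies in $[\eps_1-\Delta,\eps_1]$. If $f$ agrees with a $k$-junta, we get $\dist(F,\calJ_k)\le\eps_1$. If $\dist(f,\calJ_{k'})\ge\eps$, we get
\[
\dist(F,\calJ_{k'})\ \ge\ \eps_1-\Delta+(1-2\eps_1)\eps=\eps_2 .
\]
So a tolerant tester run on $F$ solves the hard instances with no more queries.
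\end{proof}

\section{Upper Bounds for Junta Testing on a Subspace}\label{sec:upper}

In this section we complete the proof of Theorem~\ref{thm:subspace}. Write $V=\{x:\sum_ix_ih_i=0\}$, where $h_1,\dots,h_n$ span $\F_2^m$, and let $\spn(Z)$ be the span of $\{h_i:i\in Z\}$. A \emph{random basis} of $Z\subseteq[n]$ is built as follows. Start with $B=\emptyset$, and while some $i\in Z$ has $h_i\notin\spn(B)$, add a uniformly random such $i$ to $B$.

\subsection{The Relaxed Tester}

If $B$ is a basis of $[n]$, then $x\mapsto x|_{\overline B}$ is a bijection from $V$ to $\{0,1\}^{\overline B}$. It turns $f$ into a total function $f_B$, on which we can run a standard tester. As in information-set decoding~\cite{Prange}, we try random bases until one is good.

\begin{lemma}\label{lem:basis}
Suppose that $f:V\to\{0,1\}$ is the restriction of a $k$-junta, and let $\lambda=k/(t+m)$. For a random basis $B$ of $[n]$, the function $f_B$ is a $(k+t)$-junta with probability at least $(e(\lambda+1))^{-m}$.
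\end{lemma}

\begin{proof}
Let $S$ be the set of variables of the junta, and let $u(B)$ count the $i\notin S$ with $h_i\notin\spn(B\setminus S)$. Suppose that $i\notin S\cup B$ and $h_i\in\spn(B\setminus S)$. Flipping input $i$ of $f_B$ changes the corresponding point of $V$ only on $\{i\}\cup(B\setminus S)$, so $i$ is irrelevant to $f_B$. Hence $f_B$ is a $(k+u(B))$-junta, and it suffices for the process to end with $u(B)\le t$.

Let $p_j=\prod_{i=1}^j\frac{t+i}{k+t+i}$, with $p_j=1$ for $j\le0$. Consider a moment at which $B$ is disjoint from $S$, and put $j=\min\{m-|B|,\,u(B)-t\}$. We claim that the process then succeeds with probability at least $p_j$.

If $j\le0$, then $u(B)\le t$ already, and $u$ never increases. If $j\ge1$, then the next coordinate avoids $S$ with probability at least $\frac{u(B)}{k+u(B)}\ge\frac{t+j}{k+t+j}$. When it does, both $m-|B|$ and $u(B)$ drop by at least one. The claim follows by induction on $j$, since $p_j$ is non-increasing.

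So the process succeeds with probability at least $p_m$. Finally, $t+i\ge\frac im(t+m)$ for $i\le m$, which gives
\[
p_m\ \ge\ \frac{m!}{m^m}\left(\frac{t+m}{k+t+m}\right)^m\ \ge\ (e(\lambda+1))^{-m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:subspace}(ii)]
For $\lambda\ge20$ we have $e(\lambda+1)\le3\lambda$. Draw $M=\lceil3(3\lambda)^m\rceil$ random bases. On each $f_B$, run the $(k+t)$-junta tester of~\cite{Blais} with distance parameter $\eps$, amplified to error $1/(10M)$. Accept if some run accepts.

By Lemma~\ref{lem:basis}, the restriction of a $k$-junta is accepted with probability at least $1-e^{-3}-1/10$. A junta in the coordinates $\overline B$ is also a junta on $V$. So if $f$ is $\eps$-far from $(k+t)$-juntas, then every $f_B$ is too, and we reject with probability at least $9/10$. Since $t\le k$ and $\log M=O(k)$, the number of queries is $M\cdot\poly(k,1/\eps)$.
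\end{proof}

\subsection{The Optimal Exponent}

For $t=0$ and fixed $m$, the tester above makes $k^{m+O(1)}$ queries. To halve the exponent we meet in the middle. For $v\in V$ let $\Inf(v)=\Pr_{x\sim V}[f(x)\ne f(x+v)]$, and for a subspace $W\subseteq V$ let $\Inf(W)=\E_{v\sim W}\Inf(v)$. The triangle inequality gives
\begin{equation}\label{eq:subadd}
\Inf(v+v')\le\Inf(v)+\Inf(v'),\qquad \Inf(W+W')\le\Inf(W)+\Inf(W').
\end{equation}
Call a vector \emph{short} if its weight is at most $m+1$.

\begin{lemma}\label{lem:short}
Let $V$ have codimension at most $m$. Every $V_J$ has a basis of short vectors, and $\dist_V(f,\calJ_S)\le\Inf(V_{\overline S})$ for every $S$.
\end{lemma}

\begin{proof}
Fix a maximal $B\subseteq J$ whose vectors $h_i$ are independent. For each $i\in J\setminus B$, there is a unique vector of $V$ that equals $1$ at $i$ and is supported in $B\cup\{i\}$. These vectors are short and form a basis of $V_J$.

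The fibers of $x\mapsto x|_S$ in $V$ are the cosets of $V_{\overline S}$. A coset on which $f$ has mean $p$ contributes $\min\{p,1-p\}$ to the distance and $2p(1-p)$ to the influence, and the former is at most the latter.
\end{proof}

To keep the number of queries independent of $n$, we use a form of the random partition argument of~\cite{FKRSS,Blais}. Its proof is in the appendix.

\begin{lemma}\label{lem:partition}
Let $w$ assign non-negative weights of total at most $1$ to the subsets of a finite set $N$. Let $0<\eta\le1$ and $s=\lceil10^6k^8/\eta^4\rceil$, and place each element of $N$ independently in one of $s$ parts chosen uniformly. With probability at least $9/10$, every union $U$ of $j\le k$ parts contains a set $S$ with $|S|\le j$ and
\[
\sum_{T\subseteq U,\ T\not\subseteq S}w(T)\le\eta .
\]
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:subspace}(i)]
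\emph{Confining the constraints.} This step makes no queries. Start with $Z=[n]$. As long as deleting at most $10km$ elements from $Z$ can make $\spn(Z)$ smaller, delete them. This happens at most $m$ times, so in the end $K=\overline Z$ has at most $10km^2$ elements.

Draw a random basis $B$ of $Z$. Each element of $B$ is chosen among more than $10km$ candidates, since otherwise the candidates could have been deleted. So $B$ avoids any fixed set of at most $k$ coordinates with probability at least $9/10$.

Put $N=Z\setminus B$. Dropping the coordinates in $B$ maps $V$ bijectively onto $V'\times\{0,1\}^N$, where
\[
V'=\Big\{y\in\F_2^K:\sum_{i\in K}y_ih_i\in\spn(Z)\Big\}
\]
has codimension at most $m$. A function that is $\eps$-far from $k$-juntas remains so. The restriction of a $k$-junta remains one with probability at least $9/10$. From now on we take $V=V'\times\{0,1\}^N$.

\emph{The tester.} Partition $N$ as in Lemma~\ref{lem:partition} with $\eta=\eps/2$, and let $\delta=\eps/(2(|K|+s))$. Let $\calB\subseteq\F_2^K$ be the ball of radius $R=\lceil(m+1)/2\rceil$ around $0$. Fix a representative of each coset of $V'$, and write $u^*$ for the representative of $u+V'$. Repeat the following $\lceil\delta^{-1}\ln(10(|\calB|^2+s))\rceil$ times.
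\begin{enumerate}
\item Draw $(y,z)\in V$ uniformly and query $f(y,z)$.
\item Query $f(y+u+u^*,z)$ for all $u\in\calB$. Whenever $u$ and $u'$ lie in the same coset and receive different answers, \emph{mark} the vector $u+u'\in V'$.
\item For each part, resample $z$ on that part and query $f$. \emph{Mark} the part if the answer differs from $f(y,z)$.
\end{enumerate}
Let $j$ be the number of marked parts. Accept if and only if some $S_1\subseteq K$ with $|S_1|+j\le k$ meets the support of every marked vector. Since
\[
|\calB|\le(10ekm^2/R)^R\le(55km)^{m/2+1},
\]
the number of queries is as claimed.

\emph{Completeness.} Suppose that $f$ is a junta on $S\subseteq K\cup N$ with $|S|\le k$. Then $S$ meets every marked part and the support of every marked vector. So the tester accepts with $S_1=S\cap K$.

\emph{Soundness.} Every short $v\in V'$ equals $u+u'$ for some $u,u'\in\calB$ in the same coset. The two corresponding queries are uniform in $V$ and differ by $v$. So each round marks $v$ with probability at least $\Inf(v)$. Likewise, it marks a part $I$ with probability $\Inf(V_I)$. With probability at least $9/10$, all short vectors of $V'$ and all parts with influence at least $\delta$ get marked.

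Expand $(-1)^{f(y,z)}=\sum_{T\subseteq N}\phi_T(y)\chi_T(z)$ in the characters $\chi_T$, and let $w(T)=\E_y[\phi_T(y)^2]$. These weights sum to $1$, and
\[
\Inf(V_{N\setminus X})=\tfrac12\sum_{T\not\subseteq X}w(T)\qquad\text{for all }X\subseteq N.
\]
The conclusion of Lemma~\ref{lem:partition} holds for $w$ with probability at least $9/10$.

Suppose that both events occur and the tester accepts. Let $U$ be the union of the marked parts, and let $S_2\subseteq U$ be given by Lemma~\ref{lem:partition}. Then $S=S_1\cup S_2$ has at most $k$ elements. By~\eqref{eq:subadd} we have $\Inf(V_{N\setminus U})\le s\delta$, and hence $\Inf(V_{N\setminus S_2})\le s\delta+\eps/4$. By Lemma~\ref{lem:short}, each vector of $V_{K\setminus S_1}$ is a sum of at most $|K|$ short vectors whose supports avoid $S_1$. These are unmarked, so $\Inf(V_{K\setminus S_1})\le|K|\delta$. Therefore
\[
\dist_V(f,\calJ_S)\ \le\ \Inf(V_{K\setminus S_1}+V_{N\setminus S_2})\ \le\ (|K|+s)\delta+\eps/4\ <\ \eps .
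\]
Thus an $\eps$-far function is rejected with probability at least $4/5$.
\end{proof}

\section{Tight Bounds for One-Sided and Non-Adaptive Testing}\label{sec:onesided}

We now return to arbitrary erasures and prove Theorem~\ref{thm:onesided}.

\subsection{The Upper Bound}

The tester queries pairs of points that differ by a little noise, and keeps the pairs that are violations. Noise of rate about $1/\sqrt k$ leaves $k$ given coordinates untouched with probability $2^{-O(\sqrt k)}$, a fact also used in~\cite{NP}. We need to show that so little noise can still cross the erased region. Reverse hypercontractivity~\cite{MORSS} gives a statement of this kind in terms of $\log(1/\eps)$. To get $\log(\alpha/\eps)$ we use the following form of the two-constants theorem. Estimates of this type appear in~\cite{BEK}, and we prove ours in the appendix.

\begin{lemma}\label{lem:analytic}
For each $0<\tau\le1/4$ there is a distribution $\nu_\tau$ on $[1-2\tau,1]$ with the following property. Every polynomial $g$ with $|g|\le1$ on the complex unit disc satisfies $\E_{\rho\sim\nu_\tau}|g(\rho)|\ge|g(0)|^{\pi/(2\tau)}$.
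\end{lemma}

Fix a partition of $[n]$ into parts. A \emph{noisy pair} is drawn by choosing $\rho\sim\nu_\tau$ and a uniform $x$, and then obtaining $y$ from $x$ by resampling each part independently with probability $1-\rho$. It is a \emph{violation} if $\{f(x),f(y)\}=\{0,1\}$. Put $L=2+2\alpha/\eps$.

\begin{lemma}\label{lem:cross}
Let $U$ be a union of $k$ parts with $\dist(f,\calJ_U)\ge\eps/2$. With probability at least $\eps\,e^{-4\tau k}L^{-\pi/\tau}$, a noisy pair is a violation in which none of these $k$ parts is resampled.
\end{lemma}

\begin{proof}
In each fiber of $x\mapsto x|_U$, designate the less frequent of the values $0$ and $1$ as the minority value, breaking ties arbitrarily. Let $A$ be the set of points that carry the minority value of their fiber. Let $A'$ be the set of other non-erased points, and let $E$ be the erased set. Then $A$ has measure $a=\dist(f,\calJ_U)\ge\eps/2$ and $E$ has measure $c\le\alpha$. Hence $2a+c\le aL$.

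Let $G(\rho)$ be the probability that $x\in A$ and $y\in A'$, given $\rho$ and given that none of the $k$ parts is resampled. Such a pair lies in one fiber and is a violation. If $\deg T$ is the number of parts outside $U$ that meet $T$, then
\[
G(\rho)=\sum_T\rho^{\deg T}\,\widehat{1_A}(T)\,\widehat{1_{A'}}(T)
=a-\sum_T\rho^{\deg T}\,\widehat{1_A}(T)\,\widehat{1_{A\cup E}}(T).
\]
So $G$ is a polynomial. By Cauchy--Schwarz and Parseval, $|G|\le a+\sqrt{a(a+c)}\le aL$ on the unit disc.

Let $a_\sigma,a'_\sigma,c_\sigma$ be the densities of $A,A',E$ in the fiber $\sigma$, so that $G(0)=\E_\sigma[a_\sigma a'_\sigma]$. Since $a_\sigma\le a'_\sigma$, we have
\[
a_\sigma=a_\sigma(a_\sigma+a'_\sigma+c_\sigma)\le a'_\sigma(2a_\sigma+c_\sigma).
\]
Thus $a_\sigma\le\sqrt{a_\sigma a'_\sigma}\,\sqrt{2a_\sigma+c_\sigma}$, and Cauchy--Schwarz gives $a^2\le G(0)(2a+c)$. It follows that $G(0)\ge a/L$.

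Applying Lemma~\ref{lem:analytic} to $G/(aL)$ yields $\E_{\rho\sim\nu_\tau}G(\rho)\ge aL\cdot L^{-\pi/\tau}\ge\eps L^{-\pi/\tau}$. The probability we want is $\E_\rho[\rho^kG(\rho)]$, and $\rho^k\ge(1-2\tau)^k\ge e^{-4\tau k}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:onesided}]
Partition $[n]$ as in Lemma~\ref{lem:partition} with $\eta=\eps^2$. Let $\tau=\sqrt{(\ln L)/k}$ and $p=\eps\,e^{-8\sqrt{k\ln L}}$. The hypotheses give $k>400$ and $L\le4\cdot2^{k/100}$, so $\tau\le1/4$. Query $\lceil p^{-1}\ln(10s^k)\rceil$ independent noisy pairs. Accept if and only if there are $k$ parts such that every violation found resampled at least one of them.

This tester is non-adaptive. Since $\log s=O(k)$, it makes $2^{O(\sqrt{k\log(\alpha/\eps)})}/\eps$ queries. If $f$ agrees with a $k$-junta, then any $k$ parts that cover the junta's variables cause it to accept. So it is one-sided.

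Now suppose that $\dist(f,\calJ_k)\ge\eps$. Let $\phi(x)=(-1)^{f(x)}$ on non-erased points and $\phi(x)=0$ on erased points. For every $U\subseteq[n]$,
\[
\dist(f,\calJ_U)=\tfrac12\big(\|\phi\|_1-\|\phi^U\|_1\big),\qquad\text{where }\ \phi^U=\E[\phi\mid x|_U]=\sum_{T\subseteq U}\widehat\phi(T)\chi_T .
\]
Apply Lemma~\ref{lem:partition} with $w(T)=\widehat\phi(T)^2$. With probability at least $9/10$, each union $U$ of $k$ parts has a subset $S$ with $|S|\le k$ and $\|\phi^U-\phi^S\|_1\le\|\phi^U-\phi^S\|_2\le\eps$. Then $\dist(f,\calJ_U)\ge\dist(f,\calJ_S)-\eps/2\ge\eps/2$.

By Lemma~\ref{lem:cross}, each noisy pair now rules out a given choice of $k$ parts with probability at least $p$. There are at most $s^k$ choices, so all of them are ruled out with probability at least $9/10$.
\end{proof}

\subsection{The Lower Bound}

Both lower bounds come from erasing the middle layers of a cube. The non-adaptive one is a direct adaptation of the constructions in~\cite{PRW,CDLNS,NP}, and we include it for completeness.

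\begin{lemma}\label{lem:band}
Let $k$ be sufficiently large, let $1\le d\le k/5$, and put $p=\Pr[\mathrm{Bin}(k,\frac12)\ge k/2+d+\sqrt k]$. Every $(k,k,1,p/5)$-resilient tester that is one-sided or non-adaptive makes at least $2^{d-1}$ queries.
\end{lemma}

\begin{proof}
Let $n=2k$, and let $\bJ\subseteq[n]$ be a uniformly random set of size $k$. Given $q<2^{d-1}$ points, call $\bJ$ \emph{bad} if two of the points are at distance at least $2d$ and differ only inside $\bJ$. A fixed set $D$ lies in $\bJ$ with probability at most $2^{-|D|}$. So $\bJ$ is bad with probability at most $\binom q2 2^{-2d}\le1/8$.

\emph{One-sided testers.} Let $f(x)=1$ if $|x|\ge k+d$, let $f(x)=0$ if $|x|\le k-d$, and erase the rest. Fix $S$ of size $k$. By Chebyshev's inequality, at least $3/4$ of the assignments to $S$ have weight within $\sqrt k$ of $k/2$. Under each of them, both values have probability at least $p$. Hence $\dist(f,\calJ_k)\ge3p/4$.

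So some transcript occurs with positive probability and ends in rejection. If it has fewer than $2^{d-1}$ queries, fix a $J$ that is not bad for them. Queries answered $0$ and queries answered $1$ then have different restrictions to $\overline J$, so some $g\in\calJ_{\overline J}$ matches all the non-erased answers. Erase $g$ on the same set as $f$. The result agrees with a $k$-junta and is rejected with positive probability, a contradiction.

\emph{Non-adaptive testers.} Let $\bgg_+,\bgg_-:\{0,1\}^{\overline{\bJ}}\to\{0,1\}$ be uniformly random functions, equal in $\calD_{YES}$ and independent in $\calD_{NO}$. Set $\bff(x)=\bgg_+(x|_{\overline{\bJ}})$ if $x|_{\bJ}$ has weight at least $k/2+d$. Set $\bff(x)=\bgg_-(x|_{\overline{\bJ}})$ if it has weight at most $k/2-d$, and erase the rest. Functions from $\calD_{YES}$ agree with a $k$-junta.

Under $\calD_{NO}$, Hoeffding's inequality shows that two things hold with probability $1-o(1)$. First, $\bgg_+$ and $\bgg_-$ differ on at least $2/5$ of their inputs, so $\dist(\bff,\calJ_{\overline{\bJ}})\ge2p/5$. Second, $\bgg_+$ is non-constant on at least $2/5$ of the edges in each direction, so every junta that ignores a coordinate of $\overline{\bJ}$ is at distance at least $p/5$. Together these give $\dist(\bff,\calJ_k)\ge p/5$.

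If $\bJ$ is not bad for the queries, then they never involve both $\bgg_+$ and $\bgg_-$ at the same argument. The answers then have the same distribution in both cases. So a tester with fewer than $2^{d-1}$ queries has advantage at most $1/8$, whereas a correct tester has advantage $1/3-o(1)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:onesided}]
Let $r$ be as in~\eqref{eq:params}, and use Lemma~\ref{lem:band} with $k-r\ge0.99k$ in place of $k$. Taking $c_0$ large ensures that $k$ is large. The standard lower bound on binomial tails gives $p/5\ge2^{-C(1+d^2/k)}$ for an absolute constant $C$.

Take $d=\lfloor c\sqrt{k\log(\alpha/\eps)}\rfloor$ for a small constant $c$. For large $c_0$ we have $1\le d\le(k-r)/5$ and $p/5\ge2\eps/\alpha$, so that $2^{-r}p/5\ge\eps$. The reduction of Lemma~\ref{lem:gate} preserves both one-sidedness and non-adaptivity. Hence the tester makes at least $2^{d-1}$ queries.
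\end{proof}

\section{Barriers and Open Problems}\label{sec:barriers}

We have not determined the complexity of adaptive two-sided testers under arbitrary erasures. The best upper bound we know comes from tolerant testing. By Lemma~\ref{lem:fill} with $\theta=1$, we have $\dist(f,\calJ_k)=\dist(F,\calJ_k)-\beta/2$, and the erased fraction $\beta$ can be estimated to within $\eps/10$ with $O(1/\eps^2)$ samples. Theorem~3 of~\cite{CPS} estimates $\dist(F,\calJ_k)$ to within $\eps/10$ with $2^{k^{1/3}\mathrm{polylog}(k,1/\eps)}$ queries, so this many queries suffice for resilient testing.

There are two obstacles to closing the gap from below. First, by the same reduction, a lower bound of $k^{\omega(\log(1/\eps))}$ with erasures would also improve the known bounds for tolerant testing. Second, Theorem~\ref{thm:subspace} shows that no choice of subspace or of hard distributions on it can give such a bound, because a subspace of density at least $\eps$ has codimension at most $\log(1/\eps)$.

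This suggests an intermediate question. Suppose that the erased set is arbitrary but known to the tester. Do $k^{O(\log(1/\eps))}$ queries suffice? A positive answer would make Theorem~\ref{thm:main} tight for known erasures at constant $\alpha$, up to the constant in the exponent. A negative answer would improve the lower bound of Chen and Patel.

\appendix

\section{Deferred Proof from Section~\ref{sec:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:partition}]
Let $p_i=\sum_{T\ni i,\,|T|\le k}w(T)$, so that $\sum_ip_i\le k$. Put $\xi=\eta^2/(100k^3)$ and $H=\{i:p_i>\xi\}$. Then $|H|\le k/\xi$ and $s\ge100k^2/\xi^2$. We consider three events.
\begin{enumerate}
\item \emph{The elements of $H$ lie in distinct parts.} This fails with probability at most $|H|^2/s\le0.01$.
\item \emph{The sets $T$ with $|T|>k$ that meet at most $k$ parts have total weight at most $\eta/2$.} For such a $T$, two of its first $k+1$ elements must share a part, which has probability at most $k^2/s$. By Markov's inequality, the event fails with probability at most $2k^2/(\eta s)\le0.01$.
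\item \emph{Every part $I$ has $\sum_{i\in I\setminus H}p_i\le\eta/(2k)$.} We have
\[
\E\sum_I\Big(\sum_{i\in I\setminus H}p_i\Big)^2\ \le\ \sum_{i\notin H}p_i^2+\frac{k^2}{s}\ \le\ \xi k+\frac{k^2}{s}.
\]
So the event fails with probability at most $(4k^2/\eta^2)(\xi k+k^2/s)\le0.05$.
\end{enumerate}
Suppose that all three hold. Given $U$, take $S=U\cap H$, which has at most $j$ elements by the first event. The subsets of $U$ of size more than $k$ have total weight at most $\eta/2$ by the second. Every other $T\subseteq U$ with $T\not\subseteq S$ contains an element of $U\setminus H$. By the third event, these sets have total weight at most $\sum_{i\in U\setminus H}p_i\le\eta/2$.
\end{proof}

\section{Deferred Proof from Section~\ref{sec:onesided}}

\begin{proof}[Proof of Lemma~\ref{lem:analytic}]
For $\mathrm{Re}\,\zeta\ge0$ define
\[
z(\zeta)=\sqrt{\zeta+i\tau}\,\sqrt{\zeta-i\tau},\qquad \rho(\zeta)=\frac{1-z(\zeta)}{1+z(\zeta)},
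\]
using principal square roots. Each root has argument in $[-\pi/4,\pi/4]$, so $\mathrm{Re}\,z\ge0$ and $|\rho|\le1$. The function $\rho$ is analytic in the open right half-plane and continuous in the closed one.

At $\zeta_0=\sqrt{1-\tau^2}$ we have $z=1$ and $\rho=0$. At $\zeta=iy$ with $|y|\le\tau$ we have $z=\sqrt{\tau^2-y^2}\in[0,\tau]$, so $\rho\in[1-2\tau,1]$.

Let $P(y)=\frac{\zeta_0}{\pi(\zeta_0^2+y^2)}$ be the Poisson kernel at $\zeta_0$. It gives the interval $[-\tau,\tau]$ mass
\[
\omega=\tfrac2\pi\arctan(\tau/\zeta_0)=\tfrac2\pi\arcsin\tau\ \ge\ 2\tau/\pi .
\]
Let $\nu_\tau$ be the law of $\rho(iy)$ when $y$ is drawn from $P$ conditioned on $|y|\le\tau$.

We may assume that $g(0)\ne0$. The function $g\circ\rho$ is analytic and bounded by $1$, so $\ln|g\circ\rho|$ is subharmonic and non-positive. The Poisson inequality, followed by Jensen's inequality, gives
\[
\ln|g(0)|\ \le\ \int_{\mathbb R}\ln|g(\rho(iy))|\,P(y)\,dy\ \le\ \omega\,\E_{\nu_\tau}\ln|g|\ \le\ \omega\ln\E_{\nu_\tau}|g| .
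\]
Since $|g(0)|\le1$, we conclude that $\E_{\nu_\tau}|g|\ge|g(0)|^{1/\omega}\ge|g(0)|^{\pi/(2\tau)}$.
\end{proof}

\end{document}
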